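# Efficient Detection in Gaussian Noise over Blockchain-aided Internet of Things in the Presence of Targeted Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection of an unknown $d$-dimensional signal in white Gaussian noise over a blockchain-aided Internet of Things is considered. Each of $N$ devices records $L$ raw measurements, one per block. An attacker reads the data as they arrive and chooses up to $\alpha N$ devices to hack. It controls their future reports and can alter at most $D$ reports it has already seen from each, so that $D=L$ describes a conventional cloud. In a cloud, polynomial-time detectors reach amplitudes of order $\alpha\sqrt{\ln(1/\alpha)/L}$, and statistical-query lower bounds indicate that this cannot be improved. We show that, for $\alpha$ below an absolute constant and $1\le D\le L$, a blockchain moves this limit to

$$\rho=\frac{\alpha\sqrt{\ln(1/\alpha)}}{\sqrt L\,\ln\big(2+\min\{L/D,\ \ln(1/\alpha)\}\big)}.$$

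A polynomial-time algorithm using $O(d/\alpha^2)$ devices estimates the signal within $O(\rho)$ under every such attack. Conversely, for every $k$, some attack makes a signal of amplitude $c_k\rho$ match the first $k$ moments of pure noise. This gives lower bounds of $d^{\Omega(k)}$ devices for statistical-query and low-degree detectors. The converse also holds for $D=0$ on sufficiently long chains. On a long chain, immutability therefore improves the limit by a factor of order $\ln\ln(1/\alpha)$, and for these two classes of detectors by no more.

## I. Introduction

An Internet of Things (IoT) network makes decisions from the measurements of many inexpensive devices, some of which may be hacked. In a conventional IoT (CIoT), the measurements are kept in a cloud. An attacker with a device's key and access to the cloud can rewrite everything that device has reported. A blockchain-aided IoT (BIoT) is meant to prevent this, since a stored report can be changed only through a double-spending attack (DSA).

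Jiang and Zhang [1] formulated distributed detection over a BIoT under joint attacks on the devices and the chain. They derived a performance guarantee for two simple hypotheses when the hacked devices are chosen at random.

However, a blockchain is public, so an attacker can watch the evidence accumulate and hack the devices that matter most. Moreover, in anomaly and intrusion detection the signal is unknown and often high-dimensional. In that setting, the guarantees attainable by efficient algorithms appear to be weaker than the information-theoretic ones [7]. In this paper, we ask how weak a signal an efficient decision maker can detect under targeted hacking, and how much the blockchain contributes.

### A. Summary of Results and Main Contributions

We consider unquantized measurements in Gaussian noise with identity covariance, and a hacked fraction $\alpha$ below an absolute constant. Write $\Lambda=\ln(1/\alpha)$. With unlimited computation, the smallest detectable amplitude has order $\alpha/\sqrt L$ for both random and fully adaptive hacking [6]. At that level a blockchain can affect only constants. For efficient detectors the orders are as follows.

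| Attacker | Limit for efficient detection | Source |
|---|---|---|
| Random hacking | $\alpha/\sqrt L$ | [8], [9] |
| Targeted hacking, cloud | $\alpha\sqrt{\Lambda/L}$ | [5], [7] |
| Targeted hacking, blockchain with $1\le D\le L/\Lambda$ | $\alpha\sqrt{\Lambda/L}\,/\ln\Lambda$ | this paper |

In the last two rows, the upper bounds are polynomial-time algorithms, while the lower bounds hold in restricted models of computation.

Theorem 1 gives the algorithm, for every $D$. Theorem 2 gives an attack that matches any prescribed number of moments at the same order of amplitude, provided $D\ge1$ or the chain is long enough. Theorem 3 deduces statistical-query and low-degree lower bounds.

Two conclusions follow. First, for small $\alpha$ and long chains, a BIoT efficiently detects some signals with a number of devices linear in $d$, while a CIoT is subject to lower bounds of arbitrarily high polynomial order (Corollary 1). Second, even on a perfectly immutable long chain, an attacker that merely reads the ledger before choosing its victims retains the whole factor $\sqrt\Lambda$, apart from $\ln\Lambda$, against these classes of detectors.

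### B. Related Work

Byzantine detection with simple hypotheses was studied in [4]. Guarantees for BIoT detection and estimation were obtained by relaxation in [1] and [2], and DSAs on finite chains were analyzed in [3]. These works do not consider data-dependent hacking or computational limits in high dimension.

The cloud problem is robust Gaussian mean estimation under strong contamination. Diakonikolas *et al.* [5] attained error $O(\alpha\sqrt\Lambda)$ in polynomial time, and Diakonikolas, Kane and Stewart [7] proved the corresponding statistical-query lower bound. If the attacker can only add data, error $O(\alpha)$ is attainable [8], [9]. A similar factor $\sqrt\Lambda$ separates known results on learning from untrusted batches [10], [11].

Blanc and Valiant [12] showed that oblivious and adaptive attackers with the same type of corruption are equivalent up to a polynomial increase in sample size. Blanc *et al.* [13] separated malicious from nasty noise for a cryptographically constructed class. Our cases $D=0$ and $D=1$ correspond to the adaptive and strongly adaptive adversaries of collective coin flipping [14]. To our knowledge, no rate below $\alpha\sqrt\Lambda$ was known for efficient Gaussian mean estimation against data-dependent hacking of this kind.

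We borrow several ideas. Filtering in several directions at once, and then treating a small subspace by medians, comes from [8], [9]. The passage from moment matching to lower bounds follows [7], [15], [16], and moment matching by duality is standard [6]. The logarithmic growth of triangular truncation [17] and the Rademacher–Menshov decomposition are classical. The new ingredients are the use of triangular truncation to exploit immutability, a filter that protects the early reports of hacked devices, and the polynomial inequality in Lemma 3.

Section II describes the models. Section III develops the performance guarantee and the attacking strategy. Section IV evaluates the gain numerically, and Section V concludes.

## II. Blockchain-aided IoT Network and Adversary Models

### A. Blockchain-aided IoT Detection Network Model

Device $j\in\{1,\dots,N\}$ makes measurements

$$u_{j,l}\sim\mathcal N(\mu,I_d),\qquad l=1,\dots,L,$$

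independently over $j$ and $l$. Block $l$ stores the $l$-th report of every device, without quantization or encryption. The *record* of a device is the $L\times d$ matrix of its reports in the final chain. From the $N$ records, a decision maker tests

$$\mathcal H_0:\mu=0\qquad\text{against}\qquad\mathcal H_1:\|\mu\|\ge\theta .$$

It knows the parameters $\alpha$ and $D$ below, but not which devices were hacked or when.

### B. Adversary Model

*1) Attacks against IoT Devices:* The attacker knows $\mu$, has unlimited computing power, and may use independent randomness. It selects $T_j\in\{0,\dots,L\}$ for each device, with $T_j<L$ for at most $\alpha N$ devices. The first $T_j$ reports of device $j$ are authentic. The others are arbitrary and may depend on all measurements.

*2) Attacks against Blockchain:* An attack has *reach* $D$ if, for all $j$ and $t<L$, the event $\{T_j\le t\}$ is determined by the attacker's randomness and all measurements with index at most $t+D$.

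With $D=0$, a device must be hacked before the first affected report is seen. With $D=1$, the attacker can replace a report that has been broadcast but not yet mined. A larger $D$ grants it successful DSAs on the last $D-1$ blocks. With $D=L$ there is no restriction, which is the CIoT.

Unlike [1], we allow hacking from the first block. If one block were guaranteed authentic, enough devices would detect any nonzero signal.

**Assumption 1.** We have $0\le D\le L$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small absolute constant.

Define

$$\Lambda=\ln\frac1\alpha,\qquad B=\min\Big\{\frac{L}{\max(D,1)},\,\Lambda\Big\},\qquad \rho=\frac{\alpha\sqrt\Lambda}{\sqrt L\,\ln(2+B)}. \tag{1}$$

The symbols $C,c$ denote positive absolute constants, and $C_k,c_k$ depend only on $k$. Their values may change between lines. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

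## III. Guaranteed Detection Performance and Attacking Strategy

### A. A Polynomial-Time Performance Guarantee

Forged data that shift the sample mean also add energy in the direction of the shift, and spectral algorithms look for this excess. A cloud attacker conceals it by deleting authentic records of large energy. We construct an energy of which little can be deleted after it has been observed.

Put $b=\lfloor B\rfloor$ and $n=\lfloor L/b\rfloor$. Then $n\ge D$ and $L/2\le bn\le L$. Divide the first $bn$ blocks into $b$ consecutive *segments* of length $n$. The normalized segment noises

$$g_{j,s}=n^{-1/2}\sum_{l=(s-1)n+1}^{sn}(u_{j,l}-\mu)$$

are independent standard Gaussian vectors. The first $\tau_j=\min\{b,\lfloor T_j/n\rfloor\}$ segments of device $j$ are authentic.

Let $K$ be the lower triangular $b\times b$ matrix with entries

$$K_{t,s}=\frac1{t-s+1},\qquad s\le t.$$

Set $\kappa=\|K\mathbf 1\|$, $w=K\mathbf 1/\kappa$ and $z_{j,t}=\sum_sK_{t,s}g_{j,s}$.

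**Lemma 1.** *We have $\|K\|_F^2\le2\Lambda$, $\|K\|^2\le\Lambda$ and $\kappa\ge c\sqrt b\,\ln(2+B)$. For every $\tau$, the submatrix of $K$ with rows $t>\tau$ and columns $s\le\tau+2$ has norm at most $6$.*

*Proof:* Each column has squared norm at most $\pi^2/6$. Row and column sums are at most $1+\ln b\le\sqrt\Lambda$. These facts give the first two bounds. The $t$-th entry of $K\mathbf 1$ is at least $\ln(1+t)$, and summing squares over $t\ge b/2$ gives the third.

The entries with $t>\tau\ge s$ form a submatrix of $(1/(i+j))_{i,j\ge1}$, whose norm is at most $\pi$ by Hilbert's inequality. The two further columns add at most $2\pi/\sqrt6$. ∎

Thus $K$ amplifies a constant signal logarithmically, while the influence of past noise on future outputs stays bounded. The next lemma is the only place where the guarantee uses the blockchain.

**Lemma 2.** *Suppose $N\ge C(d+\ln(1/\gamma))/\alpha^2$. For every attack of reach $D$, with probability at least $1-2\gamma$, all unit vectors $v$ satisfy*

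$$\frac1N\sum_j\sum_{t>\tau_j}(v^Tz_{j,t})^2\le C\alpha\Lambda .$$

*Proof:* See Appendix A. ∎

A decision maker should not discard a whole device when it finds a suspicious report. Otherwise the attacker could erase an authentic past simply by appending an outlier. Algorithm 1 therefore weights each pair $(j,t)$ separately and uses a running sum to flag it.

---

**Algorithm 1.** Let $r=\lceil\Lambda\rceil$, and let $\bar u_j$ be the average of the $L$ reports of device $j$. If $d\le r$, perform only Step 4, with $V=I_d$, and output $\mu_1$.

1. Apply a standard robust mean estimator to the $\bar u_j$ (Fact 3 in Appendix A) to obtain $\mu_0$.

2. Let $\tilde x_{j,s}$ be $n^{-1/2}$ times the sum of the reports of device $j$ in segment $s$. Set
$$y_{j,t}=\sum_sK_{t,s}(\tilde x_{j,s}-\sqrt n\,\mu_0),\qquad a_{j,t}=1 .$$

3. Repeat the following.
   - Let the columns of $V$ be $r$ leading orthonormal eigenvectors of $\Sigma=N^{-1}\sum_{j,t}a_{j,t}y_{j,t}y_{j,t}^T$.
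   - Set $q_{j,t}=\|V^Ty_{j,t}\|^2/r$. Set $s_{j,t}=q_{j,t}$ if $q_{j,1}+\dots+q_{j,t}>260\Lambda$, and $s_{j,t}=0$ otherwise.
   - If $\sum_{j,t}a_{j,t}s_{j,t}\le\alpha\Lambda N$, go to Step 4.
   - Multiply each positive $a_{j,t}$ by $1-s_{j,t}/s_{\max}$, where $s_{\max}$ is the largest $s_{j,t}$ among pairs of positive weight.

4. For each $v$ in a $1/2$-net of the unit sphere of $\operatorname{span}V$, compute a median $m_v$ of the numbers $v^T\bar u_j$. By linear programming, find $\mu_1\in\operatorname{span}V$ minimizing $\max_v|v^T\mu_1-m_v|$.

5. Output
$$\hat\mu=\mu_1+(I-VV^T)\Big(\mu_0+\frac1{\kappa\sqrt n\,N}\sum_{j,t}a_{j,t}w_ty_{j,t}\Big).$$

---

**Theorem 1.** *Under Assumption 1, there is an absolute constant $C_0$ such that the following holds. If $0<\gamma<1$ and $N\ge C_0(d+\ln(1/\gamma))/\alpha^2$, then for every $\mu$ and every attack of reach $D$,*

$$\Pr\{\|\hat\mu-\mu\|\le C_0\rho\}\ge1-\gamma .$$

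*Algorithm 1 uses a number of arithmetic operations and eigendecompositions polynomial in $N$, $L$ and $d$.*

*Proof:* See Appendix B. ∎

In particular, for $\theta\ge3C_0\rho$, declaring $\mathcal H_1$ when $\|\hat\mu\|>C_0\rho$ makes both error probabilities at most $\gamma$.

### B. A Moment-Matching Attacking Strategy

Algorithm 1 relies on second moments. We now show that moments of any fixed higher order cannot improve the order of (1).

For $h\in\mathbb R^M$, let $h_{\le t}$ denote $h$ with all coordinates after $t$ set to zero. A statistic that resists hacking cannot fall by much when an attacker takes over the remaining coordinates. The following inequality limits the sensitivity of any polynomial with this property.

**Lemma 3.** *Let $\Psi$ be a polynomial of degree at most $k$ on $\mathbb R^M$. Suppose that, for all $0\le t<M$, all $\|h\|\le1$, and all $h'$ supported on coordinates after $t$,*

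$$\Psi(h_{\le t}+h')\ge\Psi(h_{\le t})-1, \tag{2}$$

$$|\Psi(h_{\le t+1})-\Psi(h_{\le t})|\le1. \tag{3}$$

*Then $\|\nabla\Psi(0)\|\le C_k\ln(2M)$.*

*Proof:* See Appendix C. ∎

Let $P_0$ be the law of one record under $\mathcal H_0$ without an attack.

**Theorem 2.** *Let Assumption 1 hold and let $k\ge1$. Suppose that $D\ge1$ or $L\ge\Lambda^{k+1}+1$, and let $0<\theta\le c_k\rho$. There is a function $\ell\in L^2(\mathcal N(0,I_L))$ with the following property. For every $d$ and every unit vector $v\in\mathbb R^d$, when $\mu=\theta v$ there is an attack of reach $D$ such that:*

1. *devices are treated independently, and each is hacked with probability at most $\alpha/2$;*
2. *the law $P_v$ of each attacked record $U$ has density $\ell(Uv)$ with respect to $P_0$;*
3. *$P_v$ and $P_0$ have the same moments of degree at most $k$.*

*Proof:* See Appendix D. ∎

This attack exceeds the budget $\alpha N$ with probability at most $e^{-\alpha N/6}$. Stopping it at the budget changes the law of the chain by at most that amount in total variation. As is customary, we state the lower bounds for the independent version.

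A *statistical-query detector* with tolerance $\varepsilon$ adaptively chooses functions of one record with values in $[-1,1]$. It receives their expectations with arbitrary errors of at most $\varepsilon$. This models averaging over about $\varepsilon^{-2}$ devices [15].

**Theorem 3.** *Fix $k,\alpha,L,D,\theta$ as in Theorem 2, and let $d\to\infty$.*

1. *Consider a statistical-query detector for $P_0$ against $\{P_v\}$ with tolerance $d^{-k/8}$ and at most $\exp(d^{1/3})$ queries. Its two worst-case error probabilities sum to at least $1-o(1)$.*
2. *Let $N\le d^{k/4}$ and let $v$ be uniform on the sphere. Uniformly over polynomials $p$ of degree at most $\sqrt d$ in the $N$ records,*
$$\big|\mathbb E_v\mathbb E_{P_v^N}\,p-\mathbb E_{P_0^N}\,p\big|\le o(1)\sqrt{\operatorname{Var}_{P_0^N}p}.$$

*Proof:* See Appendix E. ∎

**Corollary 1.** *For every $k$ there is $\alpha_k>0$ such that the following holds when $\alpha\le\alpha_k$ and $L\ge\max(D,1)\Lambda$. At the amplitude $\theta=3C_0\rho$, Algorithm 1 detects the signal against reach $D$ with $O(d/\alpha^2)$ devices and error probabilities at most $e^{-d}$. At the same amplitude, both conclusions of Theorem 3 hold in the CIoT.*

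*Proof:* The ratio of $\rho$ to its value at reach $L$ is $\ln3/\ln(2+\Lambda)$. For small $\alpha$ this is below $c_k/(3C_0)$. Apply Theorem 1 with reach $D$ and Theorem 3 with reach $L$. ∎

**Remark 1.** Algorithm 1 needs only about $\ln(1/\alpha)$ segment sums from each device. DSAs of any depth up to $L/\ln(1/\alpha)$ leave the order of its guarantee unchanged.

**Remark 2.** The converse concerns chains that store raw measurements block by block. It does not cover other reporting schemes. For example, if $D=0$ and each device posts only its final average, an attacker that sees only the chain must choose its victims blindly, and [8] applies.

## IV. Numerical Results

We evaluate the quantities in Lemma 1 from closed forms. With $H_b=\sum_{i\le b}1/i$,

$$\kappa^2=(b+1)H_b^2-(2b+1)H_b+2b,\qquad \|K\|_F^2=(b+1)\sum_{i\le b}i^{-2}-H_b .$$

| Segments $b$ | 1 | 4 | 16 | 64 | 256 |
|---|---|---|---|---|---|
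| Signal gain $\kappa/\sqrt b$ | 1.00 | 1.65 | 2.68 | 3.91 | 5.23 |
| Noise energy per segment | 1.00 | 1.26 | 1.47 | 1.58 | 1.62 |

The signal gain is unbounded, while the noise energy per segment stays below $\pi^2/6$. Since $b\le\ln(1/\alpha)$, the improvement grows slowly. We have not optimized constants or run simulations, and we make no claim about practical gains at moderate $\alpha$.

## V. Conclusion

We studied detection of an unknown signal in white Gaussian noise over a BIoT in which a small fraction of the devices is hacked according to the recorded data. A polynomial-time algorithm attains the amplitude $O(\rho)$ in (1). For $D\ge1$, and for $D=0$ on long chains, a moment-matching attack shows that this order is optimal for statistical-query and low-degree detectors. The formula interpolates between a cloud and an immutable chain. Quantized measurements, general reporting schemes, and hardness for all polynomial-time detectors remain open.

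## Appendix A: Proof of Lemma 2

We first collect the standard facts used here and in Appendix B.

**Fact 1** [18]. If $\xi$ is standard Gaussian and $Q\succeq0$, each of the inequalities

$$-2\|Q\|_F\sqrt x\le\xi^TQ\xi-\operatorname{tr}Q\le2\|Q\|_F\sqrt x+2\|Q\|x$$

holds with probability at least $1-e^{-x}$. Since $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$, the second implies $\xi^TQ\xi\le2\operatorname{tr}Q+3\|Q\|x$.

**Fact 2** [19]. The unit ball of an $m$-dimensional normed space has a $1/2$-net of size at most $5^m$. The supremum of a seminorm on the ball is at most twice its maximum on this net. The Euclidean sphere in $\mathbb R^d$ has a $1/4$-net of size at most $9^d$, with the same property for the absolute value of a quadratic form.

**Fact 3** [5], [6, Chs. 2–3]. Suppose $N\ge C(d+\ln(1/\gamma))/\alpha^2$ samples are drawn from $\mathcal N(m,I_d)$, and any $\alpha N$ of them are then replaced. A polynomial-time algorithm estimates $m$ within $C\alpha\sqrt\Lambda$ with probability at least $1-\gamma$.

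**Fact 4** (Vapnik–Chervonenkis; see [19]). For the same $N$, with probability at least $1-\gamma$, the empirical measure of the uncorrupted sample is within $\alpha$ of the true measure on every halfspace.

*Step 1: A bound for all subsets of devices.* Let $G_j$ be the $b\times d$ matrix with rows $g_{j,s}^T$. Fix a $b\times b$ matrix $A$ and an integer $p\ge1$. We claim that, with probability at least $1-\gamma$,

$$\sum_{j\in S}\|AG_jV\|_F^2\le8p\|A\|_F^2|S|+\|A\|^2\big(48\Lambda|S|+36p\alpha^2N\big) \tag{4}$$

for all sets $S$ of devices and all $d\times p$ matrices $V$ with $\|V\|\le1$.

For fixed nonempty $S$ and fixed $V$, the left side is a Gaussian quadratic form with trace at most $p\|A\|_F^2|S|$ and norm at most $\|A\|^2$. Apply Fact 1 with

$$x=2|S|\ln(eN/|S|)+2pd+\ln(1/\gamma).$$

A union bound over $S$ and over a $1/2$-net of matrices $V$ has total failure probability at most $\gamma\sum_{m\ge1}e^{-m}\le\gamma$. Passing from the net to all $V$ costs a factor $4$. Finally, concavity gives $y\ln(e/y)\le\alpha^2+2\Lambda y$, so $x\le4\Lambda|S|+3p\alpha^2N$. This proves (4).

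*Step 2: Noise that the attacker may have seen.* For $t>\tau_j$, write $z_{j,t}=z'_{j,t}+z''_{j,t}$, where $z'_{j,t}$ contains the terms with $s\le\tau_j+2$. By Lemma 1,

$$\sum_{t>\tau_j}(v^Tz'_{j,t})^2\le36\|G_jv\|^2 .$$

At most $\alpha N$ devices have $\tau_j<b$. Hence (4), with $A=I$ and $p=1$, bounds the sum over devices by $C\alpha\Lambda N$.

*Step 3: Noise that arrives after the choice.* Extend every device's measurements indefinitely by independent copies. Let $\mathcal F_s$ be generated by the attacker's randomness and all measurements in the first $s$ segments. For $t<b$, since $D\le n$,

$$\{\tau_j\le t\}=\{T_j\le(t+1)n-1\}\in\mathcal F_{t+2}.$$

Rank the devices with $\tau_j<b$ by $\tau_j$, breaking ties by index. Pad the list to length $m=\lfloor\alpha N\rfloor$ with independent fictitious devices having $\tau_j=b$, and include these in the filtration. Fix a unit vector $v$. If device $j$ has rank $i$, set

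$$\eta_{i,p}=v^Tg_{j,\tau_j+2+p},\qquad p=1,\dots,b .$$

The array $\eta$ is standard Gaussian. Indeed, for a deterministic array $\lambda$ we can write

$$\langle\lambda,\eta\rangle=\sum_{j,s}c_{j,s}\,v^Tg_{j,s},$$

where $c_{j,s}$ is $\mathcal F_{s-1}$-measurable and $\sum c_{j,s}^2=\|\lambda\|_F^2$ surely. Conditioning on one segment at a time gives $\mathbb E\exp\langle\lambda,\eta\rangle=\exp(\|\lambda\|_F^2/2)$.

Because $K$ is lower triangular and Toeplitz,

$$\sum_j\sum_{t>\tau_j}(v^Tz''_{j,t})^2\le\sum_{i\le m}\|K\eta_i\|^2 .$$

By Fact 1 and Lemma 1, the right side is at most $4\Lambda m+3\Lambda x$ with probability at least $1-e^{-x}$. Take $x=3d+\ln(1/\gamma)$. The left side is a quadratic form in $v$, so a union bound and Fact 2 bound it by $C\alpha\Lambda N$ for all unit $v$. Together with Step 2, this proves the lemma. ∎

## Appendix B: Proof of Theorem 1

We intersect a bounded number of events, each with failure probability $O(\gamma)$. Enlarging $C_0$ makes the total at most $\gamma$.

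*Step 1: The subspace $\operatorname{span}V$.* By Fact 4, the reported vectors $\sqrt L(\bar u_j-\mu)$ give every halfspace a mass within $2\alpha$ of its standard Gaussian measure. Thus $|m_v-v^T\mu|\le C\alpha/\sqrt L$ for all unit $v$ simultaneously.

The point $VV^T\mu$ is a candidate in Step 4 of the algorithm. The triangle inequality and the net property give

$$\|\mu_1-VV^T\mu\|\le C\alpha/\sqrt L\le C\rho .$$

This settles the case $d\le r$. Assume from now on that $d>r$.

*Step 2: The data without an attack.* Put $\Delta=\kappa\sqrt n(\mu-\mu_0)$. Since $\kappa\le\sqrt{b\Lambda}$, Fact 3 gives $\|\Delta\|\le C\alpha\Lambda\le\sqrt\alpha$. Define

$$y^\circ_{j,t}=z_{j,t}+w_t\Delta .$$

Call $(j,t)$ *authentic* if $t\le\tau_j$, and *forged* otherwise. As $K$ is lower triangular, $y_{j,t}=y^\circ_{j,t}$ on authentic pairs.

The vector $\bar z=N^{-1}\sum_{j,t}w_tz_{j,t}$ is centered Gaussian with covariance at most $(\Lambda/N)I$. Hence

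$$\|\bar z\|\le\alpha\sqrt\Lambda. \tag{5}$$

Let $F=\|K\|_F^2$. For a fixed unit $v$, the sum $\sum_{j,t}(v^Tz_{j,t})^2$ is a Gaussian quadratic form with trace $NF\le2N\Lambda$ and norm at most $\Lambda$. Facts 1 and 2 give $\|N^{-1}\sum z_{j,t}z_{j,t}^T-FI\|\le\alpha\Lambda$. Passing from $z$ to $y^\circ$ adds $\bar z\Delta^T+\Delta\bar z^T+\Delta\Delta^T$, so

$$\Big\|\frac1N\sum_{j,t}y^\circ_{j,t}y^{\circ T}_{j,t}-FI\Big\|\le2\alpha\Lambda. \tag{6}$$

For any $V$ with $r$ orthonormal columns, let $q_j^\circ=\sum_t\|V^Ty^\circ_{j,t}\|^2/r$. By (4) with $A=K$ and $p=r$, every set $S$ satisfies

$$\sum_{j\in S}q_j^\circ\le130\Lambda|S|+72\alpha^2\Lambda N .$$

For $S=\{j:q_j^\circ>260\Lambda\}$, the first term on the right is at most half of the left side. Therefore

$$\sum_{j:\,q_j^\circ>260\Lambda}q_j^\circ\le144\alpha^2\Lambda N. \tag{7}$$

*Step 3: The filter.* An authentic pair can have $s_{j,t}>0$ only if $q_j^\circ>260\Lambda$. Each update removes weight in proportion to $a_{j,t}s_{j,t}$, and these numbers sum to more than $\alpha\Lambda N$. By (7), at most a fraction $144\alpha\le1/2$ of the removed weight is authentic.

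There are at most $\alpha\Lambda N$ forged pairs. Summing over all updates, the authentic pairs therefore lose total weight at most $288\alpha^2\Lambda N$.

At termination, put $c_{j,t}=1-a_{j,t}$ on authentic pairs and $c_{j,t}=1$ on forged pairs. Since $\|w\|=1$,

$$\frac1N\sum_{j,t}c_{j,t}w_t^2\le\alpha+288\alpha^2\Lambda\le2\alpha. \tag{8}$$

We also claim that, for every unit $v$,

$$\frac1N\sum_{j,t}c_{j,t}(v^Ty^\circ_{j,t})^2\le C\alpha\Lambda. \tag{9}$$

As $\|\Delta\|^2\le\alpha$, it suffices to prove this with $z$ in place of $y^\circ$. Lemma 2 handles the forged pairs. The sum over authentic pairs is at most the sum of the $\lceil288\alpha^2\Lambda N\rceil$ largest values of $(v^Tz_{j,t})^2$. These belong to at most that many devices. By (4) with $A=K$ and $p=1$, they sum to at most $C\alpha^2\Lambda^3N\le\alpha\Lambda N$. This proves (9).

*Step 4: Directions orthogonal to $V$.* On each device, the values $q_{j,t}$ with $s_{j,t}=0$ sum to at most $260\Lambda$. The stopping rule thus gives $\sum_{\rm forged}a_{j,t}q_{j,t}\le261\alpha\Lambda N$. With (6), we obtain

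$$\operatorname{tr}(V^T\Sigma V)/r\le F+263\alpha\Lambda .$$

The columns of $V$ are leading eigenvectors, so $v^T\Sigma v$ obeys the same bound for every unit $v\perp V$. By (6) and (9), the authentic pairs contribute at least $F-C\alpha\Lambda$ to $v^T\Sigma v$. Hence

$$\frac1N\sum_{\rm forged}a_{j,t}(v^Ty_{j,t})^2\le C\alpha\Lambda. \tag{10}$$

Now

$$\frac1N\sum_{j,t}a_{j,t}w_ty_{j,t}-\Delta=\bar z-\frac1N\sum_{j,t}c_{j,t}w_ty^\circ_{j,t}+\frac1N\sum_{\rm forged}a_{j,t}w_ty_{j,t}.$$

By (5), (8)–(10) and the Cauchy–Schwarz inequality, each term on the right has inner product at most $C\alpha\sqrt\Lambda$ with $v$ in absolute value. Lemma 1 gives $\kappa\sqrt n\ge c\sqrt L\ln(2+B)$. The error of $\hat\mu$ orthogonal to $V$ is therefore at most $C\rho$. Step 1 bounds the remaining component.

Finally, each update sets at least one weight to zero, so there are at most $Nb$ updates. The net can be taken from a grid and has size $2^{O(r)}=\alpha^{-O(1)}$, which is polynomial in $N$. ∎

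## Appendix C: Proof of Lemma 3

Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on the Euclidean unit ball. Kellogg's inequality [20] states that $\|\nabla p\|\le k^2$ on that ball. Chebyshev's growth bound, applied on lines through the origin, gives $|p|\le4^k$ on the ball of radius $2$. Neither bound depends on the dimension.

Let $\nabla_{>t}$ be the gradient in the coordinates after $t$, and define

$$\Omega=\sup_{\|h\|\le1}|\Psi(h)-\Psi(0)|,\qquad \Gamma=\max_{0\le t<M}\ \sup_{\|h\|\le1}\|\nabla_{>t}\Psi(h_{\le t})\| .$$

We bound each quantity in terms of the other.

*Step 1.* Fix $t$, a vector $\|h\|\le1$, and a unit vector $e$ supported after $t$. Let $g(s)=\Psi(h_{\le t}+se)-\Psi(h_{\le t})$. On $[-1,1]$ we have $|g|\le2\cdot4^k\Omega$, and hence $|g''|\le2k^44^k\Omega$.

By (2), $g\ge-1$. Taylor's formula at whichever of $\pm s$ makes the linear term nonpositive gives

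$$-1\le-s|g'(0)|+k^44^k\Omega s^2,\qquad 0<s\le1 .$$

Taking $s=(1+\Omega)^{-1/2}$ yields

$$\Gamma\le C_k\sqrt{1+\Omega}. \tag{11}$$

*Step 2.* Fix $\|h\|\le1$, and let $\zeta_t=\partial_t\Psi(h_{\le t-1})$. By (3) and two applications of Kellogg's inequality,

$$|\Psi(h_{\le t})-\Psi(h_{\le t-1})-h_t\zeta_t|\le k^4h_t^2/2 .$$

Summing over $t$ gives $|\Psi(h)-\Psi(0)|\le\|\zeta\|+k^4/2$.

The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into intervals $(p,q]$. Each has length $q-p=2^i$, with $p$ divisible by $2^{i+1}$. Such an interval occurs exactly when $t\in(q,q+2^i]$. Telescoping gives

$$\zeta=\nabla\Psi(0)+\sum_{0\le i<\lceil\log_2M\rceil}\zeta^{(i)},$$

where $\zeta^{(i)}$ agrees with $\nabla\Psi(h_{\le q})-\nabla\Psi(h_{\le p})$ on each of the disjoint intervals $(q,q+2^i]$ and vanishes elsewhere.

The polynomial map $x\mapsto\nabla_{>q}\Psi(x_{\le q})$ has norm at most $\Gamma$ on the unit ball. Applying Kellogg's inequality to its inner products with unit vectors shows that it is $k^2\Gamma$-Lipschitz there. Summing over the intervals of length $2^i$, we get

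$$\|\zeta^{(i)}\|^2\le k^4\Gamma^2\sum_{(p,q]}\|h_{\le q}-h_{\le p}\|^2\le k^4\Gamma^2 .$$

It follows that

$$\Omega\le C_k\big(1+\Gamma\ln(2M)\big). \tag{12}$$

Substituting (11) into (12) gives $\sqrt{1+\Omega}\le C_k\ln(2M)$. By (11) again, $\|\nabla\Psi(0)\|\le\Gamma\le C_k\ln(2M)$. ∎

## Appendix D: Proof of Theorem 2

*Step 1: Reduction to $M$ scalars.* Partition the blocks into consecutive groups of lengths $n_1,\dots,n_M$ as follows.

- **Case I:** $D\ge1$ and $L/D\le\Lambda^{k+1}+1$. Take $M=\lceil L/D\rceil$ groups with $n_t\le D$. Put $\mathcal O=\{0,1\}$.
- **Case II:** otherwise. Then $L\ge\Lambda^{k+1}+1$. Take $M=\lceil\Lambda^{k+1}\rceil$ groups with $n_t\le2L/M$. Put $\mathcal O=\{0\}$.

In both cases, $\ln(2M)\le C_k\ln(2+B)$.

Consider one device and define

$$x_t=n_t^{-1/2}\sum_{l\in\text{group }t}(v^Tu_l-\theta),\qquad \omega_t=\sqrt{n_t/L},\qquad \delta=\theta\sqrt L .$$

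Then $\|\omega\|=1$. The vector $x$ has law $\mathcal N(0,I_M)$ when $\mu=\theta v$, and law $\mathcal N(-\delta\omega,I_M)$ under $P_0$. Given $x_t$, the data in group $t$ have the same conditional law in both situations.

An *elementary attack* fixes $t<M$ and $o\in\mathcal O$, and observes $x_1,\dots,x_{t+o}$. With total probability at most $\alpha/2$, it replaces $(x_{t+1},\dots,x_M)$ by a uniform point in one of finitely many fixed balls. It then draws the reports in those groups from their conditional laws.

Let $\mathcal A$ be the set of laws of the modified vector under finite mixtures of elementary attacks. All these attacks have reach $D$. Each law in $\mathcal A$ has a bounded density with respect to $\mathcal N(0,I_M)$, and so a square-integrable density with respect to $\mathcal N(-\delta\omega,I_M)$.

It suffices to find $A\in\mathcal A$ whose moments up to degree $k$ are those of $\mathcal N(-\delta\omega,I_M)$. The latter density, viewed as a function of $Uv$, is then the required $\ell$.

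*Step 2: Duality.* The moment vectors of laws in $\mathcal A$ form a convex set in a finite-dimensional space. By the separating hyperplane theorem, it suffices to show that every nonconstant polynomial $f$ of degree at most $k$ satisfies

$$\mathbb E_Af<\Phi(-\delta\omega)\quad\text{for some }A\in\mathcal A. \tag{13}$$

Here $\Phi(h)=\mathbb Ef(G+h)$ and $G\sim\mathcal N(0,I_M)$.

If $f$ is unbounded below, an elementary attack with $t=0$ proves (13). Otherwise, subtract a constant so that $\inf f=0$. For $t<M$ and $o\in\mathcal O$, define

$$Y_{t,o}(x)=\mathbb E[f(G)\mid G_1=x_1,\dots,G_{t+o}=x_{t+o}]-\inf_{y}f(x_1,\dots,x_t,y)\ \ge0 .$$

Let $y^*$ be the least $y$ such that $\Pr\{Y_{t,o}(G)>y\}\le\alpha/2$ for all $t$ and $o$. Since $Y_{0,0}=\mathbb Ef(G)>0$, we have $0<y^*<\infty$. Rescale $f$ so that $y^*=1$.

Some pair $(t,o)$ now satisfies $\Pr\{Y_{t,o}>1/2\}>\alpha/2$. By continuity, the infimum in $Y_{t,o}$ equals the infimum of the averages of $f(x_1,\dots,x_t,\cdot)$ over balls with rational center and radius. The probability therefore still exceeds $\alpha/2$ when only a sufficiently large finite family of balls is allowed. Hack on this event, thinned to probability $\alpha/2$, and use the best ball. This gives $A\in\mathcal A$ with

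$$\mathbb E_Af\le\Phi(0)-\alpha/4 .$$

It remains to prove

$$|\Phi(-\delta\omega)-\Phi(0)|<\alpha/4. \tag{14}$$

*Step 3: A deterministic inequality.* The normalization gives $f\ge0$ and $\mathbb Ef(G)\le1$. Gaussian hypercontractivity [21] states that $\|f\|_4\le3^{k/2}\|f\|_2$. With Hölder's inequality, it yields $\|f\|_2\le3^k\|f\|_1\le3^k$.

Let $R=\sqrt{\Lambda/6}\ge1$ and $\|h\|\le R$. The density of $G+h$ with respect to the law of $G$ has $L^4$ norm $e^{3\|h\|^2/2}\le\alpha^{-1/4}$. Also, $\|Y_{t,o}\|_2\le\|f\|_2$. Splitting at $Y_{t,o}=1$ and applying Hölder's inequality with exponents $2,4,4$ gives

$$\mathbb EY_{t,o}(G+h)\le1+3^k\alpha^{1/4}\alpha^{-1/4}=1+3^k=:C' .$$

For $h'$ supported after $t$, the value $f(G+h_{\le t}+h')$ is at least the infimum appearing in $Y_{t,o}(G+h)$. Taking expectations, we obtain

$$\Phi(h_{\le t}+h')\ge\Phi(h_{\le t+o})-C'. \tag{15}$$

*Step 4: The gradient.* Let $\Psi(h)=\Phi(Rh)/C'$. Inequality (15) with $o=0$ gives (2).

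In Case I, (15) with $o=1$ and $h'=0$ gives $\Psi(h_{\le t+1})-\Psi(h_{\le t})\le1$. Together with (2), this is (3). Lemma 3 yields

$$\|\nabla\Phi(0)\|\le C_k\ln(2M)/R .$$

In Case II, let $\hat f_\beta$ be the coefficients of $f$ in the orthonormal Hermite basis. Then

$$\Phi(h)=\sum_{|\beta|\le k}\hat f_\beta\frac{h^\beta}{\sqrt{\beta!}},\qquad \sum_{|\beta|=i}\frac{h^{2\beta}}{\beta!}=\frac{\|h\|^{2i}}{i!}. \tag{16}$$

Let $J$ be the set of coordinates $t$ with $\sum_{\beta:\beta_t\ge1}\hat f_\beta^2\le R^{-2k}$. Each multi-index involves at most $k$ coordinates, so $|J^c|\le k9^kR^{2k}$. For $t\in J$ and $\|h\|\le R$, the Cauchy–Schwarz inequality in (16) gives

$$|\Phi(h_{\le t})-\Phi(h_{\le t-1})|\le R^{-k}\Big(\sum_{i\le k}\frac{R^{2i}}{i!}\Big)^{1/2}\le\sqrt e\le C' .$$

Thus Lemma 3 applies to the restriction of $\Psi$ to the coordinates in $J$, and $\|\nabla_J\Phi(0)\|\le C_k\ln(2M)/R$. For the other coordinates, we have $\|\nabla\Phi(0)\|\le3^k$ and

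$$\sum_{t\notin J}\omega_t^2\le\frac{2|J^c|}{M}\le\frac{C_k}{R^2},$$

because $M\ge R^{2k+2}$.

In both cases, therefore,

$$|\omega^T\nabla\Phi(0)|\le C_k\frac{\ln(2+B)}{\sqrt\Lambda}.$$

*Step 5: Conclusion.* The expansion (16) is valid in both cases. For $\delta\le1$, its terms of degree at least two contribute at most $3^k\delta^2$ to $|\Phi(-\delta\omega)-\Phi(0)|$. Since $\delta\le c_k\alpha\sqrt\Lambda/\ln(2+B)$,

$$|\Phi(-\delta\omega)-\Phi(0)|\le C_k\big(c_k\alpha+c_k^2\alpha^2\Lambda\big).$$

As $\alpha\Lambda\le1$, choosing $c_k$ small enough proves (14). ∎

## Appendix E: Proof of Theorem 3

Let $\ell^{(i)}$ be the degree-$i$ Hermite component of $\ell$, and put $\chi=\|\ell-1\|_2^2$. This number is finite and does not depend on $d$. By Theorem 2, $\ell^{(i)}=0$ for $1\le i\le k$.

Write $\ell_v(U)=\ell(Uv)$. Under $P_0$, the vectors $Uv$ and $Uv'$ are standard Gaussian with cross-covariance $(v^Tv')I_L$. Mehler's formula [21] gives

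$$\langle\ell_v-1,\ell_{v'}-1\rangle_{P_0}=\sum_{i>k}(v^Tv')^i\|\ell^{(i)}\|_2^2, \tag{17}$$

which has absolute value at most $\chi|v^Tv'|^{k+1}$.

*Part 1.* For large $d$, random choice gives a set $\mathcal V$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

Let $\varepsilon=d^{-k/8}$ and fix a query $\psi$. Suppose that $m$ vectors of $\mathcal V$ satisfy $\langle\ell_v-1,\psi\rangle_{P_0}>\varepsilon$. Summing over them and using (17) and the Cauchy–Schwarz inequality gives

$$m^2\varepsilon^2\le m\chi+m^2\chi d^{-(k+1)/4}.$$

Hence $m\le2\chi d^{k/4}$ for large $d$. The same holds for $-\psi$.

Fix the detector's random choices, and answer every query by its expectation under $P_0$. These answers are also valid under $P_v$ for all but $4\chi d^{k/4}\exp(d^{1/3})=o(|\mathcal V|)$ vectors $v$. Averaging over $v\in\mathcal V$ and the detector's randomness proves Part 1.

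*Part 2.* Project $\mathbb E_v\prod_{j\le N}\ell_v(U_j)-1$ in $L^2(P_0^N)$ onto the polynomials of degree at most $\sqrt d$. By the Cauchy–Schwarz inequality, it suffices to show that this projection has norm $o(1)$.

A nonzero Hermite term involving exactly $m$ records has degree at least $m(k+1)$. For independent uniform $v$ and $v'$, the termwise form of (17) therefore bounds the squared norm by

$$\sum_{1\le m\le\sqrt d/(k+1)}\binom Nm\chi^m\,\mathbb E|v^Tv'|^{m(k+1)} .$$

For every integer $p\ge1$, we have $\mathbb E(v^Tv')^{2p}\le(2p-1)!!/d^p\le(p/d)^p$. Thus $\mathbb E|v^Tv'|^p\le d^{-p/4}$ whenever $p\le\sqrt d$. The sum is at most

$$\exp\big(N\chi d^{-(k+1)/4}\big)-1\le\exp\big(\chi d^{-1/4}\big)-1=o(1).\qquad∎$$
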